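# Learning Multi-item Auctions with (or without) Truthfulness: A Tight Logarithmic Revelation Gap for Lipschitz Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much revenue a seller gives up by insisting on a truthful auction when she has to learn the prior. There are $n$ bidders and $m$ items, item values are independent and lie in $[0,1]$, and valuations are known monotone $L$-Lipschitz functions of the item values, possibly with complements. The seller has either samples or approximations of the item marginals in Kolmogorov distance, and she announces the mechanism she learns.

For $L\ge\min\{m,n\}^2$, the best approximation to the optimal revenue that exactly Bayesian truthful mechanisms can guarantee is $\Theta(\log\min\{m,n\})$. The lower bound holds for every finite number of samples and for arbitrarily accurate marginals. The upper bound, up to a small additive error, is attained by a dominant strategy truthful mechanism learned from polynomially many samples. In contrast, polynomially many samples suffice to learn a non-truthful mechanism whose revenue is optimal up to a small additive error in *every* exact Bayes-Nash equilibrium. The revelation principle therefore fails by an unbounded factor, however much data the seller has. Our upper bounds are information-theoretic.

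## 1 Introduction

A seller who knows the distribution of her bidders' valuations loses nothing by running a truthful auction. This is the revelation principle, and the theory of revenue maximization has relied on it since Myerson [23]. Its proof has the seller simulate the bidders' equilibrium strategies. These strategies depend on the distribution, so the proof is not available to a seller who has only estimated it.

In the *single-item setting* this does no harm. The optimal auction is dominant strategy truthful, and nearly optimal auctions of this kind can be learned from polynomially many samples [9, 11].

For *multi-item auctions* there are two kinds of results. The first keeps exact truthfulness and settles for a constant fraction of the optimal revenue. Extending [16, 22], Cai and Daskalakis [5] learn such auctions from polynomially many samples when valuations are XOS over independent items. They also introduce *max-min learning*: the seller knows each item marginal to within $\epsilon$ in Kolmogorov distance, and wants one mechanism that does well for every prior consistent with this knowledge. They achieve this for constrained additive bidders.

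The second kind gives up exact truthfulness. Gonczarowski and Weinberg [17] learn auctions with nearly optimal revenue for all Lipschitz valuations, including those with complements. Brustle, Cai and Daskalakis [4] give max-min versions. With several bidders these auctions are only approximately truthful, so their revenue is evaluated at bids that need not form an equilibrium. The reductions of [7, 10, 12, 25] restore exact truthfulness, but each run of the auction then uses fresh samples that are hidden from the bidders, in general exponentially many.

This leaves a basic question. If the bidders see the learned auction and respond to it optimally, how much revenue can be learned, and is it enough to look at truthful auctions?

**Our results.** We answer this question for valuations that are $L$-Lipschitz over independent items (Definition 1).

- *Truthful learning cannot guarantee any constant fraction of the optimal revenue.* There are instances with $n$ bidders and $m,L=\mathrm{poly}(n)$ on which no learner, with any finite number of samples, reliably outputs a Bayesian truthful mechanism earning more than $O(\mathrm{OPT}/\log n)$. This remains so if the mechanism may draw $n^{0.99}$ hidden samples in each run (Theorem 1).
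- *Non-truthful learning reaches the optimum.* For every $\gamma>0$, $\mathrm{poly}(n,m,L,1/\gamma)$ samples suffice to learn a mechanism that has an equilibrium and earns at least $\mathrm{OPT}-\gamma$ in every equilibrium (Theorem 2).
- *The logarithm is tight.* The same number of samples suffices to learn a dominant strategy truthful mechanism earning $\Omega\big((\mathrm{OPT}-\gamma)/\log(1+\min\{m,n\})\big)$ (Theorem 3).

The hard valuations satisfy the no-externalities, monotonicity and independence assumptions of [5], but they are not subadditive. Some departure from XOS is necessary, by the results of [5].

**Learning without Samples.** All three results hold in the max-min model. There they can be read as a statement about the *revelation gap* of Feng and Hartline [14], the ratio between the best guarantees of arbitrary and of truthful mechanisms over a class of priors. The gaps found in [14] and by Feng, Hartline and Li [15] are constants. The latter paper asks for a superconstant gap, witnessed by a simple mechanism in a canonical model. We obtain a tight superconstant gap for revenue, and the class of priors can be an arbitrarily small Kolmogorov ball. Our mechanism, however, is not simple.

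Hartline and Taggart [18] learn non-truthful mechanisms in single-parameter settings, and Whitmeyer [27] examines the revelation principle when the designer knows only a set of priors. Another route to non-truthful optimality is to extract the prior from the bidders, as in [8]. Our mechanism elicits no beliefs, and its guarantee survives when the bidders themselves know the prior only approximately.

**Roadmap and Technical Ideas.** Section 4 proves the lower bound. Its starting point is an observation of Jehiel, Meyer-ter-Vehn and Moldovanu [19]: truthfulness for all nearby beliefs forces the envelope formula to hold conditionally on the other bidders' types. This is weaker than dominant strategy truthfulness. Separations between Bayesian and dominant strategy revenue [28, 29] therefore do not settle our question, and for additive bidders with independent items they are bounded by a constant in any case [6]. We need an instance in which the envelope formula alone costs a logarithmic factor.

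We build one by secret sharing. Each bidder's willingness to pay is spread over exponentially many scores, and is determined by their average. The items that the other bidders need decide which score the seller can test. A seller who knows the prior treats the other bidders as a source of random challenges, and extracts a constant fraction of the welfare. A seller bound by the conditional envelope formula faces, in effect, a bidder who knows the challenge in advance. She can choose the challenge herself only by leaving almost everyone unserved.

Section 5 smooths an optimal mechanism for the estimated prior, using the entropy-regularized matching of [7, 12] and the price discount of [10, 25]. Section 6 turns it into a mechanism with only good equilibria. The obstacle is feedback: a small error in the prior distorts the bids, which distorts the other bidders' allocations, which distorts their bids further. We cut this loop by letting different bids determine a bidder's own allocation and her effect on the others. To exclude bad equilibria we slice the allocation into rounds, following Abreu and Matsushima [1]. As in [24], we also mix in a strictly truthful mechanism, here that of [3]. Section 7 proves the truthful upper bound, using random reserves in the spirit of [2, 20].

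## 2 Preliminaries

Bidder $i$ has a type $t_i\in[0,1]^m$. The coordinates $t_{ij}\sim D_{ij}$ are independent, and we write $D_i=\times_jD_{ij}$ and $D=\times_iD_i$. Her value for a bundle $S$ is $v_i(t_i,S)$, where the function $v_i$ is known to the seller. Bidders are risk neutral with quasi-linear utilities.

**Definition 1.** For $L\ge1$, the valuations are **$L$-Lipschitz over independent items** if each $v_i$ satisfies the following.

- **No externalities:** $v_i(t,S)$ depends only on $(t_j)_{j\in S}$. Moreover, $v_i(t,\{j\})=t_j$ and $v_i(0,S)=0$.
- **Monotone:** $v_i(t,S)\le v_i(t,S')$ whenever $S\subseteq S'$.
- **Lipschitz:** $|v_i(t,S)-v_i(t',S)|\le L\|t-t'\|_1$.

All values then lie in $[0,B]$, where $B=Lm$. Additive and unit-demand valuations have $L=1$.

Mechanisms are measurable and may be randomized. Payments may have either sign, and their ex-ante and interim expectations are finite.

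**Definition 2.** A direct mechanism is **truthful for $D$** if, for each $i$ and $D_i$-almost every $t_i$, reporting $t_i$ maximizes bidder $i$'s expected utility against truthful opponents drawn from $D_{-i}$, and this utility is nonnegative. $\mathrm{OPT}(D)$ is the supremum of the revenues of such mechanisms.

A mechanism is *dominant strategy truthful* if both conditions hold for every type against every profile of reports, in expectation over the mechanism's coins.

**Distribution Access Models.** We use the two bounded-value models of [5].

- **Sample access.** The seller sees $N$ independent profiles drawn from $D$.
- **Direct access to approximate distributions.** The seller is given a product distribution $\hat D$ on $[0,1]^{nm}$ and $\epsilon\in(0,1]$. The true $D$ is *within $\epsilon$* of $\hat D$, meaning that the distribution functions of $D_{ij}$ and $\hat D_{ij}$ differ by at most $\epsilon$ everywhere, for all $i,j$.

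By the DKW inequality [13], $O(\epsilon^{-2}\log(nm/\delta))$ samples yield such a $\hat D$ with probability $1-\delta$.

In both models the seller announces her mechanism before the bidders act. Our lower bound also allows the announced mechanism to use $q$ **hidden samples**. These are fresh profiles from $D$ that the bidders do not see, and truthfulness is required only in expectation over them. Our upper bounds use none.

## 3 Summary of Our Results

Define
$$\eta=2\big(Ln^3m^3\,\epsilon\,\ln^2(2+1/\epsilon)\big)^{1/6},\qquad \Delta=10\,\eta\, nB .$$
For any $\gamma>0$ we have $\Delta\le\gamma$ for some $\epsilon=1/\mathrm{poly}(n,m,L,1/\gamma)$. So each positive result in Table 1 has polynomial sample complexity.

| Valuations | Incentives | Revenue | Information |
|---|---|---|---|
| XOS [5] | dominant strategy | $\ge\Omega(\mathrm{OPT})-\gamma$ | polynomially many samples |
| Lipschitz [4, 17] | approximately truthful | $\ge\mathrm{OPT}-\gamma$ | polynomially many samples |
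| Lipschitz, $m,L=\mathrm{poly}(n)$ (Theorem 1) | truthful | $\le O(\mathrm{OPT}/\log n)$ in the worst case | any finite $N$, any $\epsilon>0$ |
| Lipschitz (Theorem 2) | every exact equilibrium | $\ge\mathrm{OPT}-\Delta$ | $\hat D$ within $\epsilon$ |
| Lipschitz (Theorem 3) | dominant strategy | $\ge\dfrac{\mathrm{OPT}-\Delta}{20+4\ln(1+\min\{m,n\})}$ | $\hat D$ within $\epsilon$ |

*Table 1: Learning guarantees for independent, bounded item values.*

## 4 Truthful Mechanisms: A Logarithmic Lower Bound

Fix $q\ge0$ and $n\ge16(q+1)$, and set
$$H=\Big\lfloor\Big(\frac n{q+1}\Big)^{1/4}\Big\rfloor\ge2,\qquad h=\ln H,\qquad K=(q+1)H\le n .$$
The case $q=0$ contains all the ideas.

### 4.1 The Instance

Bidder $i$ has three kinds of parameters: a *level* $z\in[0,h]$, *masks* $g_{l,c}\in[0,1]$ for $l\ne i$ and $c\in[K]$, and a *key* $k\in[1,K]$. For a *challenge* $\omega\in[K]^{[n]\setminus\{i\}}$, her *score* is
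$$f(z,g,\omega)=\sum_{l\ne i}\Big(g_{l,\omega_l}-\frac1K\sum_{c}g_{l,c}\Big)-z .$$
The average score over all challenges is $-z$, and $|f|\le2n$.

There are three kinds of items, at most $3n^3$ in total.

- Bidder $i$ has one *tag* for each of her $(n-1)K+2\le n^2$ parameters. If $j$ is her tag, then $t_{ij}$ is the corresponding parameter, rescaled increasingly and affinely to $[0,1]$.
- There is a *threshold item* $(i,y)$ for each bidder $i$ and integer $|y|\le2n$.
- There is a *contested item* $(i,l,c)$ for each ordered pair $i\ne l$ and each $c\in[K]$.

Bidder $i$ is interested in *kits* and *claims*:
$$\mathrm{Kit}_i(\omega,y)=\{\text{tags of }i\}\cup\{(i,y)\}\cup\{(i,l,\omega_l):l\ne i\},$$
$$\mathrm{Claim}_i(c)=\{(l,i,c'):l\ne i,\ c'\ne c\}.$$
Let $\phi(x)=\min\{1,(1+x)^+\}$. With the maximum over an empty set equal to $0$, define
$$\chi_i(t_i,S)=\max_{c:\ \mathrm{Claim}_i(c)\subseteq S}(1-|k-c|)^+\ \cdot\max_{(\omega,y):\ \mathrm{Kit}_i(\omega,y)\subseteq S}\phi\big(f(z,g,\omega)-y\big),$$
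$$v_i(t_i,S)=\sum_{j\in S}t_{ij}+n^2(e^z-1)\,\chi_i(t_i,S).$$
For an integer key, the first factor of $\chi_i$ is the indicator of $\mathrm{Claim}_i(k)\subseteq S$. So a bidder needs her claim, together with a kit whose threshold her score meets.

These valuations satisfy Definition 1 with $L=n^4$. They are monotone, and the second term vanishes at $t_i=0$. That term depends only on bidder $i$'s tags and vanishes unless $S$ contains all of them. The partial derivatives of $(e^z-1)\chi_i$ in the rescaled parameters are at most $2HK$ in absolute value, and $1+2n^2HK\le n^4$.

In the prior $D^p$, we have $t_{ij}=0$ unless $j$ is a tag of $i$, and all parameters are independent:

- Levels have density proportional to $e^{-z}$ on $[0,h]$.
- Masks have density $\rho(x)=30x^2(1-x)^2$ on $[0,1]$.
- Bidder $l$'s key is $c\in[K]$ with probability $p_{l,c}$.

Let $\hat D$ be the prior with uniform keys. Call $p$ *admissible* if every key profile has probability at least $K^{-n}/2$.

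For the next three lemmas we measure money in units of $n^2$. On the support of the prior,
$$v_i=a_i+(e^z-1)\chi_i,\tag{1}$$
where $a_i\in[0,1]$ is $n^{-2}$ times the sum of $t_{ij}$ over her tags in $S$.

### 4.2 Known Prior: Extracting the Welfare

We use the following elementary fact, proved in Appendix A.

**Lemma 1.** If $Y$ is a sum of independent mean-zero random variables, each bounded by $2$ in absolute value, then $\Pr[Y\le2]\ge1/16$.

**Lemma 2.** For admissible $p$, $\ \mathrm{OPT}(D^p)\ge n(e^{-4}h-1)/64$.

*Proof.* A *test* is a function of the form $y(\omega)=\lfloor f(z',g',\omega)\rfloor$, and we say that $(z',g')$ generates it. There are finitely many tests. The price of a test is the infimum of $(e^{z'}-1)/64$ over its generators.

The mechanism replaces any report outside the support by a fixed type in the support. Let $k_1,\dots,k_n$ be the reported keys. Bidder $i$ pays for one test $y$ and receives
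$$\mathrm{Claim}_i(k_i)\cup\mathrm{Kit}_i\big(k_{-i},y(k_{-i})\big).$$
The test is the one that maximizes the interim utility of her reported type under $D^p$. This allocation is feasible, because item $(i,l,c)$ goes to $i$ if $c=k_l$ and to $l$ otherwise.

Every outcome contains all of her tags, so we may ignore $a_i$. A false key forfeits her claim and gives utility at most $0$. The test generated by her own $(z,g)$ gives utility at least $\frac{63}{64}(e^z-1)$. Hence the mechanism is truthful.

Now consider a test that has a generator with $z'\le z-4$. For uniform $\omega$,
$$f(z,g,\omega)-f(z',g',\omega)=Y-(z-z'),$$
where $Y$ is as in Lemma 1. If $Y\le2$, then $f(z,g,\omega)-y(\omega)<-1$ and $\chi_i=0$. By admissibility, this happens with probability at least $1/32$ when $\omega=k_{-i}$. Such a test therefore gives utility at most $\frac{31}{32}(e^z-1)$, and it is not chosen.

So every generator of the chosen test has $z'>z-4$, and the bidder pays at least $(e^{z-4}-1)/64$. Finally, $\mathbb E[e^z]=h/(1-e^{-h})\ge h$. $\square$

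### 4.3 Unknown Prior: The Conditional Envelope Formula

Regard $(p_{l,c})_{l\in[n],\,c<K}$ as free variables. Call a set $Z$ of admissible $p$ **rich** if no nonzero polynomial of degree at most $n(q+1)$ in these variables vanishes on $Z$.

Fix a mechanism that uses $q$ hidden samples, a bidder $i$, and her key. Write $\theta=(z,g)$ for her other parameters and $v(\theta,S)$ for her valuation.

For $l\ne i$, let $\mathcal K_l$ be the multiset consisting of bidder $l$'s key and the $q$ hidden samples of it. Let $\mathcal K_i$ be the multiset of the $q$ hidden samples of bidder $i$'s key. Given $\mathcal K=(\mathcal K_1,\dots,\mathcal K_n)$, the joint law of the other bidders' types and the hidden samples does not depend on $p$. So we can define, without reference to $p$:

- $X^{\mathcal K}(\theta,S)$, the probability that bidder $i$ receives $S$;
- $P^{\mathcal K}(\theta)$, her expected payment.

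Both are conditional on $\mathcal K$ and on her type, with all bidders reporting truthfully.

**Lemma 3.** Suppose the mechanism is truthful for $D^p$ for every $p$ in a rich set $Z$. Then there are Lipschitz functions $U^{\mathcal K}$ such that, for almost every $\theta$,
$$U^{\mathcal K}(\theta)=\sum_SX^{\mathcal K}(\theta,S)\,v(\theta,S)-P^{\mathcal K}(\theta),\qquad\nabla U^{\mathcal K}(\theta)=\sum_SX^{\mathcal K}(\theta,S)\,\nabla v(\theta,S).\tag{2}$$
Moreover, $\sum_{\mathcal K}\Pr_p[\mathcal K]\,U^{\mathcal K}(\theta)\ge0$ for all $p\in Z$ and all $\theta$.

*Proof.* For $p\in Z$, let $X^p$ and $P^p$ be the averages of $X^{\mathcal K}$ and $P^{\mathcal K}$ under $\Pr_p$. Let $U^p(\theta)$ be the supremum over reports of the interim utility of type $\theta$. This is a supremum of uniformly Lipschitz functions, so it is Lipschitz. It is nonnegative almost everywhere, hence everywhere.

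We apply the usual envelope argument [21]. For almost every $\theta$, truthful reporting attains the supremum, and $U^p$ and all $v(\cdot,S)$ are differentiable at $\theta$. The function
$$\theta'\mapsto U^p(\theta')-\sum_SX^p(\theta,S)\,v(\theta',S)$$
is minimized at such a $\theta$, so its gradient vanishes there. Thus $(U^p,X^p,P^p)$ satisfies (2).

The probabilities $\Pr_p[\mathcal K]$ are positive multiples of distinct monomials. These monomials all have the same degree in each block $(p_{l,c})_{c\in[K]}$. Hence they stay linearly independent after we substitute $p_{l,K}=1-\sum_{c<K}p_{l,c}$, and their degree is at most $n(q+1)$. Since $Z$ is rich, the vectors $(\Pr_p[\mathcal K])_{\mathcal K}$ with $p\in Z$ span the whole space.

Write the point mass on $\mathcal K$ as a finite linear combination of these vectors, and let $U^{\mathcal K}$ be the same combination of the $U^p$. Then (2) follows by linearity. Finally, $\sum_{\mathcal K}\Pr_p[\mathcal K]U^{\mathcal K}$ equals $U^p$ almost everywhere, hence everywhere. $\square$

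The functions $U^{\mathcal K}$ need not be nonnegative, and they need not be the value of any optimization problem. We will use only the conclusions of Lemma 3.

**Lemma 4.** Under the hypothesis of Lemma 3, the revenue under $D^p$ is at most $26n$ for every $p\in Z$.

*Proof.* We bound the revenue by a virtual welfare, in the manner of [6, 23], differentiating in a direction that depends on $\mathcal K$. Let
$$d_{l,c}=\frac Hn\cdot\mathbf 1[c\in\mathcal K_l]\quad(l\ne i),\qquad\partial_d=\sum_{l,c}d_{l,c}\frac{\partial}{\partial g_{l,c}},\qquad\partial=\partial_z+\partial_d .$$
Then $\|d\|_2^2\le H^2(q+1)/n\le H^{-2}$. Write $U=U^{\mathcal K}$. In Steps 1 and 2, expectations are over $\theta$.

*Step 1: $U$ has small oscillation.* By (1), $|\partial_zv|\le2e^z$, and each mask derivative of $v$ is at most $e^z-1+n^{-2}$ in absolute value. By (2), $U$ obeys the same bounds. The first bound gives $|U(z,g)-U(0,g)|\le2H$. Letting $z\to0$ in the second gives $|U(0,g)-U(0,0)|\le1$. Hence $|U-U(0,0)|\le3H$.

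*Step 2: moving the masks is cheap.* The inverse hazard rate of the level is $\zeta(z)=1-e^{z-h}\in[0,1]$, so
$$\mathbb E[U]=\mathbb E[U(0,g)]+\mathbb E[\zeta\,\partial_zU].$$
The density $\rho$ vanishes at $0$ and $1$, so integration by parts gives
$$\mathbb E[\zeta\,\partial_dU]=-\mathbb E\Big[\zeta\cdot\big(U-U(0,0)\big)\sum_{l,c}d_{l,c}\frac{\rho'(g_{l,c})}{\rho(g_{l,c})}\Big].$$
The ratios $\rho'/\rho$ are independent, with mean $0$ and variance $\int_0^1120(1-2x)^2dx=40$. So the right side is at most $3H\sqrt{40}\,\|d\|_2\le19$ in absolute value. Combining this with (2),
$$\mathbb E[P^{\mathcal K}]\le\mathbb E\Big[\sum_SX^{\mathcal K}(\theta,S)\big(v-\zeta\,\partial v\big)(\theta,S)\Big]-\mathbb E[U(0,g)]+19 .$$

Average over $\mathcal K$ and the bidder's key. By Lemma 3, the average of $U^{\mathcal K}(0,g)$ is nonnegative. Summing over bidders,
$$\mathrm{Rev}\le19n+\mathbb E\Big[\sum_i\big(v_i-\zeta\,\partial v_i\big)(t_i,S_i)\Big].\tag{3}$$
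Here $(S_1,\dots,S_n)$ is the realized allocation, and each $\partial$ is taken with the bundle held fixed.

*Step 3: the virtual welfare is small.* In (1) we have $a_i\le1$ and $\partial a_i\ge0$. Also $e^z-1-\zeta e^z=e^{2z-h}-1$. Writing $x^-=\max\{-x,0\}$, we get
$$v_i-\zeta\,\partial v_i\le1+e^{2z_i-h}+H\,(\partial\chi_i)^- .\tag{4}$$
A direct calculation gives $\mathbb E[e^{2z_i-h}]=1$.

It remains to bound the last term. For any challenge $\omega$,
$$\partial f(z,g,\omega)\ \ge\ -1+\frac Hn\sum_{l\ne i}\Big(\mathbf 1[\omega_l\in\mathcal K_l]-\frac{q+1}K\Big)\ \ge\ -2+\frac Hn\,\big|\{l\ne i:\omega_l=k_l\}\big| .\tag{5}$$
Call bidder $l$ *active* if $\mathrm{Claim}_l(k_l)\subseteq S_l$. An active bidder $l$ holds every item $(i,l,c)$ with $c\ne k_l$. So every kit contained in another bidder's bundle has $\omega_l=k_l$. There are two cases.

- At least $2n/H+1$ bidders are active. By (5), $\partial f\ge0$ for every kit contained in any $S_i$. Since $\phi$ is nondecreasing, $\partial\chi_i\ge0$ for all $i$.
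- Fewer bidders are active. An inactive bidder has $\chi_i(\cdot,S_i)=0$ for all $\theta$, and an active one has $\partial\chi_i\ge-2$ by (5).

In both cases, $\sum_iH(\partial\chi_i)^-\le2H(2n/H+1)\le5n$. By (3) and (4), $\mathrm{Rev}\le19n+2n+5n$. $\square$

**Theorem 1** (Lower Bound for Truthful Learning). There is an absolute constant $C$ with the following property. For all $q\ge0$ and $n\ge C(q+1)$, there are $m\le3n^3$ items, valuations that are $n^4$-Lipschitz over independent items, and a product distribution $\hat D$ for which the following holds.

Take any $\epsilon,\delta>0$, any $N\ge0$, and any randomized learner that maps $N$ samples to a direct mechanism using $q$ hidden samples. Then there is a product distribution $D$ within $\epsilon$ of $\hat D$, with $\mathrm{OPT}(D)\ge1$, such that with probability at least $1-\delta$ the learned mechanism is either not truthful for $D$ or has revenue at most
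$$\frac{C}{\ln\big(n/(q+1)\big)}\cdot\mathrm{OPT}(D).$$

*Proof.* Let each free variable $p_{l,c}$ range over $\Gamma\ge2n(q+1)/\delta$ values near $1/K$. Choose these values so close to $1/K$ that, for every $p$ in the resulting grid:

- $p$ is admissible and $D^p$ is within $\epsilon$ of $\hat D$;
- the likelihood ratio of any $N$ samples under $D^p$ and under $\hat D$ is at most $2$.

Say that a mechanism *succeeds* at $p$ if it is truthful for $D^p$ and earns more than $26n$ units. By Lemma 4, the set of grid points at which a given mechanism succeeds is not rich. So some nonzero polynomial of degree at most $n(q+1)$ vanishes on this set. By the Schwartz–Zippel lemma [26], the set is at most a fraction $n(q+1)/\Gamma$ of the grid.

Apply this to the mechanism learned from samples of $\hat D$, and then change measure. The learner's success probability under $D^p$, averaged over the grid, is at most $2n(q+1)/\Gamma\le\delta$. Let $D=D^p$ for a grid point at which it is at most $\delta$. Since $h\ge\frac14\ln\frac n{q+1}-\ln2$, Lemma 2 gives both claims about $\mathrm{OPT}(D)$ when $C$ is large enough. $\square$

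Taking $N=0$ gives the lower bound for max-min learning. The learner may know everything about the prior except the key probabilities.

## 5 Smoothing a Mechanism for the Approximate Distribution

From now on the valuations are arbitrary $L$-Lipschitz valuations over independent items, and we are given $\hat D$ and $\epsilon$. If $\eta>1/10$ then $\Delta\ge nB\ge\mathrm{OPT}$, and selling nothing meets our guarantees. So assume $\eta\le1/10$, and put
$$\xi=2m\epsilon,\qquad\kappa=\frac{2\ln(2+1/\epsilon)}{\eta^2}\ge2 .$$
The definition of $\eta$ gives
$$8L\kappa^2n^3m^2\xi=\eta^2,\qquad\kappa n\xi\le\eta,\qquad64\epsilon\le\eta^2.\tag{6}$$

The next lemma provides an allocation rule that changes slowly with the bids and is exactly truthful for a discretization of $\hat D$. Its proof is in Appendix B.

**Lemma 5.** From $\hat D$ and $\epsilon$ one can construct a product distribution $G$, a randomized allocation rule $x$ on $[0,1]^{nm}$, and $L$-Lipschitz functions $U_i:[0,1]^m\to\mathbb R_{\ge0}$ with properties (a)–(c) below. Let $Q_i(b)$ be the law of bidder $i$'s bundle under $x(b)$, and define
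$$V_i(t,b_i)=\mathbb E_{b_{-i}\sim G_{-i}}\,\mathbb E_{S\sim Q_i(b)}\,v_i(t,S),\qquad\pi_i(b)=\mathbb E_{S\sim Q_i(b)}\,v_i(b_i,S)-U_i(b_i).$$

**(a)** $\Pr[x(b)=A]\ge e^{-\kappa\|a-b\|_1}\Pr[x(a)=A]$ for all bid profiles $a,b$ and all allocations $A$.

**(b)** $U_i(t)\ge U_i(b_i)+V_i(t,b_i)-V_i(b_i,b_i)$ for all $t$ and $b_i$.

**(c)** For every $D$ within $\epsilon$ of $\hat D$, each $D_i$ can be coupled with $G_i$ at expected $\ell_1$ distance at most $\xi$, and $\sum_i\mathbb E_G[\pi_i]\ge\mathrm{OPT}(D)-3\eta nB$.

By (a), $Q_i$ is $\kappa$-Lipschitz in total variation distance. Hence $\pi_i$ is Lipschitz with constant $B\kappa+2L\le2B\kappa$. The couplings in (c) and the bounds (6) now give two facts.

**(F1)** For a fixed bid $b_i$, the laws of bidder $i$'s bundle against $G_{-i}$ and against $D_{-i}$ differ by at most $\kappa n\xi\le\eta$ in total variation.

**(F2)** Both $\sum_i\mathbb E_D[\pi_i]$ and $\sum_i\mathbb E_{D_i\times G_{-i}}[\pi_i]$ are at least $\mathrm{OPT}(D)-5\eta nB$.

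## 6 Non-truthful Mechanisms: Nearly Optimal Revenue in Every Equilibrium

Set $R=\lceil n/\eta\rceil$, $\varrho=\eta/(n\kappa)$ and $\lambda=1-3\eta$.

**Algorithm 1: Repeated-Bid Mechanism**

1. Each bidder $i$ submits $R+1$ sealed bids $b_i^0,\dots,b_i^R\in[0,1]^m$. Let $a=(b_1^0,\dots,b_n^0)$.
2. Bidder $l$ *strays* in round $k\ge1$ if $\|b_l^k-b_l^0\|_1>\varrho$. Round $k\ge1$ is *open* for bidder $i$ if no bidder other than $i$ strays in an earlier round.
3. With probability $\eta$, run an *audit*. Draw a bidder $i$, an index $k\in\{0,\dots,R\}$, an item $j$ and a price in $[0,1]$, all uniformly. Sell $j$ to $i$ at that price if $b^k_{ij}$ is at least the price.
4. Use the remaining probability to give each bidder $i$ each nonempty bundle $S$ with additional probability
$$\frac\lambda R\sum_{k\text{ open for }i}Q_i(b_i^k,a_{-i})(S).$$
5. For each round $k$ that is open for $i$, charge her $\frac\lambda R\,\pi_i(b_i^k,a_{-i})$.

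Step 4 promises the bidders lotteries that come from different bid profiles. We first check that these promises are compatible.

**Lemma 6.** Step 4 can be implemented for every profile of bids.

*Proof.* We assign mutually exclusive events to the rounds. Let $k^*$ be the first round in which someone strays, with $k^*=\infty$ if nobody does.

- *Rounds $k<k^*$.* Since $\kappa\varrho=\eta/n$, Lemma 5(a) lets us write
$$Q_i(b_i^k,a_{-i})=\Big(1-\frac\eta n\Big)Q_i(a)+\frac\eta n\,Q_i'$$
for some distribution $Q_i'$. Run $x(a)$ with probability $(1-\eta/n)\lambda/R$. For each $i$, serve her alone from $Q_i'$ with probability $(\eta/n)\lambda/R$. This uses probability at most $(1+\eta)\lambda/R$.
- *Round $k^*$.* Serve each bidder alone. This uses probability $n\lambda/R\le\eta\lambda$.
- *Rounds $k>k^*$.* Such a round is open for at most one bidder, so it uses probability at most $\lambda/R$.

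The total is at most $\lambda(1+2\eta)\le1-\eta$. $\square$

**Lemma 7.** Let $D$ be within $\epsilon$ of $\hat D$. Algorithm 1 has a Bayes-Nash equilibrium under $D$. In every equilibrium, pure or mixed, almost surely $b_i^0=t_i$ and $\|b_i^k-t_i\|_1\le\varrho$ for all $i$ and $k$.

*Proof.* Let $c=\eta/(2nm(R+1))$. Given the others' bids, bidder $i$ with type $t$ has utility
$$c\sum_{k=0}^R\big(\|t\|_2^2-\|b_i^k-t\|_2^2\big)+\frac\lambda R\sum_{k\text{ open for }i}\Big(U_i(b_i^k)+\mathbb E_{S\sim Q_i(b_i^k,a_{-i})}\big[v_i(t,S)-v_i(b_i^k,S)\big]\Big).\tag{7}$$
Which rounds are open for $i$ depends only on the others' bids. So each of her $R+1$ bids can be optimized separately. The bid $b_i^0$ appears only in the first sum, and $b_i^0=t$ is its unique optimum.

Now fix $k\ge1$. Suppose that, almost surely, the other bidders have $a_{-i}=t_{-i}$ and do not stray before round $k$. Then round $k$ is open for $i$. We compare bidding $b$ with bidding $t$ in this round.

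If $a_{-i}$ were drawn from $G_{-i}$, the expectation of the bracket in (7) would be at most $U_i(t)$, by Lemma 5(b). At $b=t$ the bracket equals $U_i(t)$ against any opponents. Since $|v_i(t,S)-v_i(b,S)|\le L\|b-t\|_1$, fact (F1) shows that passing to $D_{-i}$ changes the expectation by at most $2L\kappa n\xi\|b-t\|_1$. So the gain from bidding $b$ is at most
$$\frac{2L\kappa n\xi}R\,\|b-t\|_1-\frac cm\,\|b-t\|_1^2 .$$
This is negative once $\|b-t\|_1>8L\kappa n^2m^2\xi/\eta$, and that quantity equals $\varrho$ by (6). Induction on $k$ proves the claim about all equilibria.

For existence, consider bidder $i$'s expected utility from one open round when $a_{-i}\sim D_{-i}$, including its audit term. It is continuous in $(t,b)$ on a compact set, so it has a measurable maximizer $\beta_i(t)$. We have just shown that $\|\beta_i(t)-t\|_1\le\varrho$. If everyone bids $(t_i,\beta_i(t_i),\dots,\beta_i(t_i))$, then nobody strays and every bid is optimal. $\square$

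**Theorem 2** (Max-min Learning in Every Equilibrium). Suppose the valuations are $L$-Lipschitz over independent items. Given only $\hat D$ and $\epsilon$, one can construct a mechanism with the following property. For every product distribution $D$ within $\epsilon$ of $\hat D$, the mechanism has a Bayes-Nash equilibrium, and every Bayes-Nash equilibrium has revenue at least $\mathrm{OPT}(D)-\Delta$. Each bidder can secure nonnegative expected utility whatever the others do.

*Proof.* By (7), bidding her type in every round gives a bidder nonnegative utility. In any equilibrium all rounds are open, by Lemma 7. Audit payments are nonnegative and $\pi_i$ is $2B\kappa$-Lipschitz. So at the type profile $t$, bidder $i$ pays at least
$$\lambda\big(\pi_i(t)-2B\kappa\varrho\big)=\lambda\big(\pi_i(t)-2B\eta/n\big).$$
By (F2), the revenue is at least $(1-3\eta)(\mathrm{OPT}(D)-7\eta nB)\ge\mathrm{OPT}(D)-10\eta nB$. $\square$

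The induction in Lemma 7 only eliminates bids that are never best responses. It uses each bidder's belief only through (F1), and the payment bound holds profile by profile. So the revenue guarantee survives if the bidders hold different product beliefs, provided it is common knowledge that all of them are within $\epsilon$ of $\hat D$.

The mechanism may make payments to bidders, as may the mechanisms covered by Theorem 1. The two theorems are consistent because the equilibrium bids $\beta_i$ depend on $D$, so the seller cannot submit them on the bidders' behalf.

## 7 Dominant Strategy Truthful Mechanisms: A Matching Upper Bound

**Theorem 3** (Max-min Learning with Dominant Strategies). Suppose the valuations are $L$-Lipschitz over independent items, and let $\nu=1+\min\{m,n\}$. Given only $\hat D$ and $\epsilon$, one can construct a dominant strategy truthful mechanism whose revenue under every product distribution $D$ within $\epsilon$ of $\hat D$ is at least
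$$\frac{\mathrm{OPT}(D)-\Delta}{20+4\ln\nu}.$$

*Proof.* Let $\bar v(t)=\max_iv_i(t_i,[m])$ and $\alpha=4Ln\xi$. Let $\tau$ be a median of $\bar v$ under $G$, plus $\alpha$. Under the coupling of Lemma 5(c), Markov's inequality shows that $\bar v$ changes by more than $\alpha$ with probability at most $1/4$. Hence
$$\Pr_D[\bar v\le\tau]\ge1/4,\qquad\Pr_D[\bar v\ge\tau-2\alpha]\ge1/4 .$$
Call bidder $i$ *low* if $v_i(t_i,[m])\le\tau$. Let $E$ be the event that all bidders are low. Then $\sum_i\Pr[i\text{ is not low}]\le-\ln\Pr[E]\le\ln4$.

Lemma 5 defines a menu for bidder $i$. Option $b$ is the lottery $\mathbb E_{b_{-i}\sim G_{-i}}Q_i(b,b_{-i})$ at price $P_i(b)=V_i(b,b)-U_i(b)$. By Lemma 5(b), option $t_i$ is optimal for type $t_i$ and gives her nonnegative utility.

We use three dominant strategy truthful mechanisms. All have nonnegative payments, and we write $R_1,R_2,R_3$ for their revenues under $D$.

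*Expensive options.* If all other bidders report low types, bidder $i$ gets her favorite option among those priced at least $2\tau$. She gets nothing if none of them gives nonnegative utility. Ties are broken in favor of option $t_i$. The available options form a compact set, so a favorite exists. A bidder who buys is not low, so at most one bidder buys. By independence,
$$R_1\ge\frac14\sum_i\mathbb E\big[P_i(t_i)\,\mathbf 1[P_i(t_i)\ge2\tau]\big].$$

*The grand bundle.* Offer $[m]$ to the bidders in turn at price $(\tau-2\alpha)^+$. Then $\tau\le4R_2+2\alpha$.

*VCG with a random reserve.* Draw $r\in[\tau/\nu,\tau]$ with density $1/(r\ln\nu)$. Run VCG on the valuations $v_i(t_i,S)-r\,\mathbf 1[S\ne\emptyset]$, and charge each winner an extra $r$.

Let $\mathrm{SW}(r)$ be the optimal welfare for these shifted valuations. For almost every $r$, the number of winners is $-\mathrm{SW}'(r)$. So the expected revenue at a given profile is at least
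$$\frac{\mathrm{SW}(\tau/\nu)-\mathrm{SW}(\tau)}{\ln\nu}.$$
On $E$ we have $\mathrm{SW}(\tau)=0$. An allocation has fewer than $\nu$ winners, so $\mathrm{SW}(\tau/\nu)\ge\mathrm{SW}(0)-\tau$. Therefore
$$\mathbb E[\mathrm{SW}(0)\mid E]\le\tau+4R_3\ln\nu .$$

To compare with the optimum, note that
$$P_i(t_i)\le P_i(t_i)\,\mathbf 1[P_i(t_i)\ge2\tau]+2\tau\,\mathbf 1[i\text{ is not low}]+V_i(t_i,t_i)\,\mathbf 1[i\text{ is low}].$$
Sum over $i$ and take expectations under $D$. By (F2), the left side is at least $\mathrm{OPT}(D)-5\eta nB$.

By (F1), the last term contributes at most $\eta nB$ plus the expected welfare that $x(t)$ gives to the low bidders. That welfare is at most $\mathbb E[\mathrm{SW}(0)\mid E]$. Indeed, resampling each bidder who is not low, conditionally on being low, produces a profile with law $D$ conditioned on $E$ and leaves the low bidders unchanged. Hence
$$\mathrm{OPT}(D)-6\eta nB\le4R_1+(1+2\ln4)\,\tau+4R_3\ln\nu\le4R_1+16R_2+4R_3\ln\nu+8\alpha .$$
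By (6), $8\alpha=64nB\epsilon\le\eta nB$. Running the three mechanisms with probabilities proportional to $4$, $16$ and $4\ln\nu$ proves the theorem. $\square$

**Corollary 1.** Let $\min\{m,n\}$ exceed a sufficiently large constant, and let $L\ge\min\{m,n\}^2$. Consider valuations that are $L$-Lipschitz over independent items, in either access model. Allow an additive error that vanishes as $N\to\infty$ or $\epsilon\to0$. Then the best approximation factor for truthful mechanisms is $\Theta(\log\min\{m,n\})$, while for arbitrary mechanisms it is $1$, even in the worst equilibrium.

*Proof.* The upper bounds follow from Theorems 2 and 3 and the DKW inequality. For the lower bound, apply Theorem 1 with $q=0$ and $\lfloor(\min\{m,n\}/3)^{1/3}\rfloor$ bidders. Pad the instance with worthless items and with bidders whose values are zero. These bidders pay at most zero in expectation in any truthful mechanism. Since $\mathrm{OPT}(D)\ge1$, a vanishing additive error does not affect the bound. $\square$

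# Appendix

## A Missing Details from Section 4

*Proof of Lemma 1.* Let $s^2=\mathbb E[Y^2]$. If $s\le2$, Cantelli's inequality gives $\Pr[Y>2]\le s^2/(s^2+4)\le1/2$.

If $s>2$, then $\mathbb E[Y^4]\le3s^4+4s^2\le4s^4$. Hölder's inequality gives $\mathbb E|Y|\ge s^3/\mathbb E[Y^4]^{1/2}\ge s/2$. Since $Y$ has mean zero, $\mathbb E[Y^-]\ge s/4$. By Cauchy–Schwarz, $\Pr[Y<0]\ge\mathbb E[Y^-]^2/s^2\ge1/16$. $\square$

## B Missing Details from Section 5

*Proof of Lemma 5.*

**Discretization.** Let $G_{ij}$ be $\hat D_{ij}$ rounded down to a multiple of $\epsilon$. The quantile coupling of $D_{ij}$ and $\hat D_{ij}$ has expected distance at most $\epsilon$. This gives the coupling in (c). Let $A_i$ be the support of $G_i$. Then $\ln(|A_i|+1)\le\ell$, where $\ell=m\ln(2+1/\epsilon)$.

**A mechanism with small regret.** Consider a direct mechanism on $\times_iA_i$. Let $W_i(t,s)$ be the interim value of type $t\in[0,1]^m$ for reporting $s\in A_i$ against $G_{-i}$. Let $\hat P_i(s)$ be the interim payment. Add an option $\bot$ with $W_i(t,\bot)=\hat P_i(\bot)=0$, and define
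$$\mathrm{reg}_i=\mathbb E_{t\sim G_i}\Big[\max_{s\in A_i\cup\{\bot\}}\big(W_i(t,s)-\hat P_i(s)\big)-\big(W_i(t,t)-\hat P_i(t)\big)\Big].$$
Let $M_0$ maximize revenue under $G$ subject to $\mathrm{reg}_i\le2L\xi$ for all $i$. This is a feasible and bounded linear program.

Its value is at least $\mathrm{OPT}(D)$. To see this, take any mechanism $M$ that is truthful for $D$. On report $s_i$, draw $t_i$ from the coupling conditionally on $s_i$, and run $M$ on the resulting profile. The revenue under $G$ equals the revenue of $M$ under $D$.

Let $\bar U_i(t)$ be the best interim utility of type $t$ in $M$, counting the option of staying out. This function is $L$-Lipschitz. In the new mechanism, no option gives type $s$ more than $\bar U_i(s)$. Truthful reporting gives expected utility at least
$$\mathbb E[\bar U_i(t_i)]-L\xi\ge\mathbb E[\bar U_i(s_i)]-2L\xi .$$
So the new mechanism is feasible for the program.

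**Entropy-regularized matching.** Fix a bidder, and drop the subscript $i$ from $A$, $W$, $\hat P$, $U$ and $V$. Let $\sigma=2L/\kappa$, so that $\sigma\ell=\eta^2B$. Let $w(t,s)=W(t,s)-(1-\eta)\hat P(s)$. For $\psi\in\mathbb R_{\ge0}^A$, with $\psi(\bot)=0$, define
$$U(t)=\sigma\ln\sum_{s\in A\cup\{\bot\}}e^{(w(t,s)-\psi(s))/\sigma},\qquad\mu(t,s)=e^{(w(t,s)-\psi(s)-U(t))/\sigma}.$$
Then $U$ is nonnegative and $L$-Lipschitz, and $\mu(t,\cdot)$ is a probability distribution.

Choose $\psi\ge0$ to minimize the coercive convex function
$$\Psi=\mathbb E_{t\sim G_i}[U(t)]+\sum_{s\in A}G_i(s)\psi(s).$$
Put $\bar\mu(s)=\mathbb E_{t\sim G_i}[\mu(t,s)]$. The optimality conditions say that $\bar\mu(s)\le G_i(s)$ for $s\in A$, with equality whenever $\psi(s)>0$.

The rule $x(b)$ works as follows. Each bidder draws a surrogate $s_i\sim\mu(b_i,\cdot)$. If she draws $\bot$, she will receive nothing, and her surrogate is redrawn from the distribution $(G_i-\bar\mu)/\bar\mu(\bot)$ on $A$. We then run the allocation rule of $M_0$ on the surrogates. If $b_i\sim G_i$ then $s_i\sim G_i$. Consequently $V(t,b_i)=\sum_s\mu(b_i,s)W(t,s)$.

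**Property (a).** The function $\ln\mu(\cdot,s)$ is Lipschitz with constant $2L/\sigma=\kappa$. The bids affect $x$ only through the initial draws, which are independent across bidders.

**Property (b).** Let $\mathrm{Ent}$ denote entropy. The Gibbs variational principle gives
$$U(t)\ge\sum_s\mu(b,s)\big(w(t,s)-\psi(s)\big)+\sigma\,\mathrm{Ent}\big(\mu(b,\cdot)\big),\tag{8}$$
with equality when $t=b$. Subtracting this equality from (8) gives (b).

**Property (c).** Draw $t\sim G_i$ and $s\sim\mu(t,\cdot)$. The equality case of (8) and the optimality conditions give $\Psi\le\mathbb E[w(t,s)]+\sigma\ell$. On the other hand, $U(t)\ge w(t,t)-\psi(t)$ gives $\Psi\ge\mathbb E[w(t,t)]$. Since $w=(W-\hat P)+\eta\hat P$, it follows that
$$\eta\,\mathbb E[\hat P(s)]\ge\eta\,\mathbb E[\hat P(t)]-\mathrm{reg}_i-\sigma\ell .$$
Using the equality case of (8) again, together with $\psi\ge0$,
$$\mathbb E_G[\pi_i]=\mathbb E[V(t,t)-U(t)]\ge(1-\eta)\,\mathbb E[\hat P(s)]-\sigma\ell\ge(1-\eta)\,\mathbb E[\hat P(t)]-\frac{2L\xi+\sigma\ell}\eta .$$
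By (6), $2L\xi=4B\epsilon\le\eta^2B$, so the last fraction is at most $2\eta B$. Summing over bidders and using $\mathrm{OPT}(D)\le nB$ gives (c). $\square$

## References

[1] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 1992.

[2] M.-F. Balcan, A. Blum, and Y. Mansour. Item pricing for revenue maximization. *EC*, 2008.

[3] G. Becker, M. DeGroot, and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science*, 1964.

[4] J. Brustle, Y. Cai, and C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. *EC*, 2020.

[5] Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. *FOCS*, 2017.

[6] Y. Cai, N. Devanur, and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. *STOC*, 2016.

[7] Y. Cai, A. Oikonomou, G. Velegkas, and M. Zhao. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*, 2021.

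[8] B. Caillaud and J. Robert. Implementation of the revenue-maximizing auction by an ignorant seller. *Review of Economic Design*, 2005.

[9] R. Cole and T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.

[10] C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. *EC*, 2012.

[11] N. Devanur, Z. Huang, and C.-A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016.

[12] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[13] A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 1956.

[14] Y. Feng and J. Hartline. An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). *FOCS*, 2018.

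[15] Y. Feng, J. Hartline, and Y. Li. Revelation gap for pricing from samples. *STOC*, 2021.

[16] K. Goldner and A. Karlin. A prior-independent revenue-maximizing auction for multiple additive bidders. *WINE*, 2016.

[17] Y. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. *FOCS*, 2018.

[18] J. Hartline and S. Taggart. Sample complexity for non-truthful mechanisms. *EC*, 2019.

[19] P. Jehiel, M. Meyer-ter-Vehn, and B. Moldovanu. Locally robust implementation and its limits. *Journal of Economic Theory*, 2012.

[20] S. Micali and P. Valiant. Resilient mechanisms for truly combinatorial auctions. MIT CSAIL technical report, 2008.

[21] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

[22] J. Morgenstern and T. Roughgarden. Learning simple auctions. *COLT*, 2016.

[23] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

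[24] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.

[25] A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *EC*, 2015.

[26] J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 1980.

[27] M. Whitmeyer. Principal revelations of the revelation principle. arXiv:2611.30612, 2026.

[28] A. C.-C. Yao. Dominant-strategy versus Bayesian multi-item auctions: maximum revenue determination and comparison. *EC*, 2017.

[29] Z. Yin. Optimal multi-item auctions and the cost of dominant strategies. arXiv:2612.20462, 2026.
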